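# Noisy Sinkhorn with I.I.D. Noise: Only Log-Gamma Perturbations Have a Cost-Independent Error Floor

Claude

*Autonomous unpublished manuscript*

***Abstract*—The differentially private Sinkhorn algorithm of Wang and Goldfeld adds Gaussian noise of variance $M$ to the dual iterates of entropic optimal transport. For costs in $[0,B]$ and regularization $\eta$, their bound on the limiting dual gap has order $(M/\eta)e^{18B/\eta}$. We determine how far this error floor can be lowered, for uniform marginals and non-adaptive noise. For their algorithm with $M\le\eta^2$, the floor is at most $(2B+4\eta)M/\eta^2$, and this order is attained once $B/\eta$ exceeds a constant multiple of $\log(2\eta/\sqrt M)$. We then classify all i.i.d. additive perturbations of the two half-steps that keep the expected objective finite. The worst-case floor is bounded in $B$ if and only if both perturbations are constant or both are, up to shifts, logarithms of gamma variables with a common shape. Every other such noise, however small, gives a worst-case floor linear in $B$. It also makes the expected gap diverge on a solvable instance with forbidden pairs.**

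## I. Introduction

Entropic optimal transport (EOT) compares probability measures $\mu,\nu$ through

$$\mathsf{OT}_c^\eta(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\mathbb E_\pi[c]+\eta\,\mathsf D_{\mathsf{KL}}(\pi\|\mu\otimes\nu),\tag{1}$$

where $\Pi(\mu,\nu)$ is the set of couplings and $\eta>0$. The Sinkhorn algorithm [1] solves the dual of (1) by optimizing its two potentials in turn.

To protect sensitive data, Wang and Goldfeld [2] perturb these potentials with Gaussian noise. Their privacy-utility tradeoff rests on a bound for the *error floor*, the expected dual gap that remains after many iterations. For $0\le c\le B$ and noise variance $M$, Theorem 1 of [2] states a floor of $2(M/\eta)e^{18B/\eta}$. Approximating unregularized transport requires $\eta\ll B$, so the dependence on $B/\eta$ decides how much noise the method can afford. We ask how much of this dependence is real, and whether another noise distribution would remove it.

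### *A. Contributions*

Our main result classifies i.i.d. additive noise for uniform marginals, assuming only that a noisy half-step has finite expected objective. Log-gamma noise with the same shape in both half-steps has a floor independent of $B$. Every other non-constant choice, including Gaussian noise, has a worst-case floor linear in $B$.

The cause is a drift. Noise moves the potentials along the direction $(\mathbf 1,-\mathbf 1)$, which the objective ignores. If two cost matrices drift at different speeds, we join many copies of each into one instance, and the noise pulls the two groups apart. We then prove that only the gamma laws give all matrices the same speed.

For the algorithm of [2] with non-adaptive noise and $M\le\eta^2$, we replace $e^{18B/\eta}$ by $2+B/\eta$. The same construction shows that this order is optimal unless $M/\eta^2$ is exponentially small in $B/\eta$.

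### *B. Related work*

Without noise, Sinkhorn's algorithm contracts Hilbert's metric [3] and has dual gap $O(B^2/(\eta k))$ after $k$ steps [4]. Inexact updates are analyzed in [5], and damped updates with stochastic errors in [6]. Their quantitative guarantees are upper bounds on the marginal error. General private fixed-point iterations are studied in [7], with utility bounds that depend on a contraction factor. We know of no earlier lower bound showing that the floor in [2] must grow with $B$.

The favorable case of our classification is essentially known. Scaling to gamma-distributed marginals is the Gibbs sampler called Bayesian iterative proportional fitting [8, 9]; see also [10]. The bound on the mean energy of a log-concave Gibbs law is standard as well [11]. The new statement is the converse. Its proof uses random continued fractions, whose gamma case was solved by Letac and Seshadri [12]. Other characterizations of the gamma law assume an independence property [13] or a product-form stationary law [14]. Here the only hypothesis is a bound on the optimization error.

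## II. Background and Preliminaries

For $f\in\mathbb R^n$, write $\langle f\rangle=\frac1n\sum_if_i$ and $\operatorname{osc}f=\max f-\min f$. For a positive vector $u$, write $|u|=\sum_iu_i$. Products and scalar functions act entrywise, and $J_N$ is the $N\times N$ all-ones matrix.

### *A. Entropic Optimal Transport*

As in [2], both marginals are uniform on $n$ points. Set $\kappa=B/\eta$ and $K_{ij}=e^{-c_{ij}/\eta}\in[e^{-\kappa},1]$. Rescale the dual potentials $(\varphi,\psi)$ as $f=\varphi/\eta$ and $g=\psi/\eta-\log n$. Their dual gap is $\eta(\mathsf F(f,g)-\mathsf F^*)$, where

$$\mathsf F(f,g)=\frac1n\sum_{i,j}K_{ij}e^{f_i+g_j}-\langle f\rangle-\langle g\rangle,\qquad\mathsf F^*=\inf\mathsf F.$$

A minimizer is denoted by $(f^*,g^*)$. The partial minimizers are

$$\mathsf T_1g=-\log(Ke^g),\qquad\mathsf T_2f=-\log(K^\top e^f).$$

With $\Phi(f)=\mathsf F(f,\mathsf T_2f)-\mathsf F^*$ and $\lambda(z)=e^z-1-z$, we have

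$$\mathsf F(f,\mathsf T_2f+z)-\mathsf F^*=\Phi(f)+\langle\lambda(z)\rangle,\tag{2}$$

and symmetrically for $\mathsf T_1$. The gradient of $\Phi$ is a difference of two probability vectors, so $\Phi$ is 1-Lipschitz for $\operatorname{osc}$.

### *B. Contraction Properties*

The maps $\mathsf T_i$ are nonexpansive for $\|\cdot\|_\infty$ and $\operatorname{osc}$ whenever $K$ is nonnegative with no zero row or column. A zero entry represents a forbidden pair. If all entries lie in $[e^{-\kappa},1]$, then

$$\operatorname{osc}\mathsf T_if\le\kappa,\qquad\operatorname{osc}(\mathsf T_if-\mathsf T_if')\le\tanh(\kappa/2)\operatorname{osc}(f-f').\tag{3}$$

The second inequality is Birkhoff's contraction theorem; see [3].

## III. The Error Floor of Noisy Sinkhorn

### *A. Problem Formulation*

Fix real random variables $\xi$ and $\zeta$. From a deterministic $f_0$, iterate

$$g_k=\mathsf T_2f_k+\zeta_k,\qquad f_{k+1}=\mathsf T_1g_k+\xi_{k+1}.\tag{4}$$

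All noise coordinates are independent. Those of $\xi_k$ have the law of $\xi$, and those of $\zeta_k$ have the law of $\zeta$.

**Definition 1** (Admissible noise)**.** *The pair $(\xi,\zeta)$ is admissible if $\mathbb E\lambda(\xi)$ and $\mathbb E\lambda(\zeta)$ are finite. It is log-gamma with shape $\theta\in(0,\infty]$ if $e^\xi/\mathbb Ee^\xi$ and $e^\zeta/\mathbb Ee^\zeta$ are both gamma distributed with mean $1$ and variance $1/\theta$. The case $\theta=\infty$ means that both are constant.*

By (2), admissibility says exactly that each noise injection adds a finite amount to the expected objective.

**Definition 2** (Error floor)**.** *The floor of a positive matrix $K$ is*

$$\mathsf E(K)=\lim_{k\to\infty}\mathbb E\,\mathsf F(f_k,g_k)-\mathsf F^*.$$

*The worst-case floor $\mathsf E^*(\kappa)$ is its supremum over all $n$ and all $K\in[e^{-\kappa},1]^{n\times n}$.*

The limit exists and does not depend on $f_0$, by Lemma 1 below.

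## IV. Sharp Bounds on the Error Floor

### *A. Classification of Noise Distributions*

**Theorem 1** (Dichotomy)**.** *Let $(\xi,\zeta)$ be admissible.*

*(i) If it is log-gamma with shape $\theta$, then $\mathsf E^*(\kappa)\le2/\theta+\mathbb E\lambda(\zeta)$ for every $\kappa$.*

*(ii) Otherwise, there are $c_0,C_0>0$ and $n$, depending only on the noise, such that for all sufficiently large $\kappa$,*

$$c_0\kappa\le\mathsf E^*(\kappa)\le2\kappa+C_0,$$

*and the lower bound is achieved by $n\times n$ matrices. There is also a nonnegative $n\times n$ matrix for which $\mathsf F$ attains its minimum, yet the iteration started at $f_0=0$ satisfies*

$$\mathbb E\,\mathsf F(f_k,g_k)-\mathsf F^*\ge c_0k-C_0\qquad\text{for all }k.$$

The proof occupies Sections V-A and V-B.

**Remark 1** (Standard privacy noises)**.** *Part (ii) covers Gaussian noise, Laplace noise of scale below one, and every non-constant bounded noise. It also covers any admissible non-constant noise applied in only one half-step. In case (i) with $\theta<\infty$, the stationary density is proportional to $e^{-n\theta\mathsf F}$. Thus the only random iterations (4) with a cost-independent floor are samplers for the exponential mechanism [15], up to constant shifts.*

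**Remark 2** (Quadratic cost)**.** *Given $c\in[0,B]^{n\times n}$, put $x_i=\sqrt B\,e_i$ and $y_j=-(c_{ij})_{i\le n}/(2\sqrt B)$. Then $\|x_i-y_j\|^2\le(2+n/4)B$, and it differs from $c_{ij}$ by a function of $j$, which does not affect the floor. Since $n$ is fixed in part (ii), linear growth also occurs for the quadratic cost in $\mathbb R^n$.*

### *B. Application to the Private Sinkhorn Algorithm*

Consider Algorithm 1 of [2] with its adaptive parameter set to $\sigma=0$, the choice made there to optimize the tradeoff. Each round performs both exact updates, with centering, and then adds independent $N(0,M)$ noise to every coordinate of both potentials. Let $\mathcal G_k$ be the expected dual gap after round $k$, in the units of the cost, and let $\mathcal G_\infty$ be its limit.

**Theorem 2** (Floor of the Gaussian algorithm)**.** *Let $s=\sqrt M/\eta\in(0,1]$. There are absolute constants $c_1,C_1>0$ such that the following hold.*

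*(i) For every $n$, every cost in $[0,B]$, every initialization and all $k,T\ge1$,*

$$\frac1T\sum_{j=1}^T\mathcal G_j\le\frac{9B(B+\eta)}{\eta T}+\frac{(2B+4\eta)M}{\eta^2},$$

$$\mathcal G_k\le2B\tanh^{2k-2}\Big(\frac B{2\eta}\Big)+\frac{(2B+4\eta)M}{\eta^2}.$$

*(ii) If $B/\eta\ge C_1\log(2/s)$, some cost in $[0,B]$ on $n\le C_1/s^2$ points has*

$$\mathcal G_\infty\ge c_1BM/\eta^2.$$

*(iii) If $B/\eta\le\frac16\log(1/s)$, every instance has $M/\eta\le\mathcal G_\infty\le C_1M/\eta$.*

The proof is in Section V-C. By part (iii), the logarithmic condition in part (ii) cannot be dropped. Between the two regimes, our bounds determine the floor up to a factor $O(\log(2/s))$.

**Remark 3** (Scope)**.** *Line 5 of the algorithm in [2] refers to the noisy first potential before it is defined. We follow the accompanying text and the proof of Theorem 2 there, which use the noise-free one. The other reading is (4) with two Gaussian noises and falls under Theorem 1(ii). Our results concern the utility of these iterations. They use no privacy accounting, and they are not lower bounds for arbitrary private mechanisms.*

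## V. Proofs

Write $U=e^\xi$, $V=e^\zeta$, $u=e^f$ and $v=e^g$. Then (4) alternates the column update $v_j=V_j/(K^\top u)_j$ and the row update $u_i=U_i/(Kv)_i$. Shifting $\xi$ or $\zeta$ by a constant adds only multiples of $\mathbf 1$ to the iterates, leaving $\Phi(f_k)$ unchanged. In proving Theorem 1 we may therefore assume $\mathbb EU=\mathbb EV=1$. Lemmas 1 and 2 do not use this normalization.

### *A. Proof of Theorem 1*

**Lemma 1** (Stationary law and drift)**.** *For positive $K$, the chain $f_k$ has a unique stationary law on $\mathbb R^n/\mathbb R\mathbf 1$. If $\tilde f$ has this law, then*

$$\mathsf E(K)=\mathbb E\Phi(\tilde f)+\mathbb E\lambda(\zeta).\tag{5}$$

*There is a number $\mathsf d(K)$, the drift, such that $\mathbb Ef_{k,i}=k\,\mathsf d(K)+O(1)$ for each $i$. It is unchanged by positive diagonal scalings of $K$.*

*Proof.* Diagonal scalings translate the iterates by fixed vectors, so assume $K\in[e^{-\kappa},1]^{n\times n}$. Couple two runs through their noise. By (3), the transition is a strict contraction in the 1-Wasserstein distance built on $\operatorname{osc}$, and $\operatorname{osc}f_k\le\kappa+\operatorname{osc}\xi_k$ for $k\ge1$. Hence the laws converge geometrically to a unique stationary law, and (2) gives (5).

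The conditional mean of $\langle f_{k+1}-f_k\rangle$ is a Lipschitz function of $f_k$ on the quotient. Take $\mathsf d(K)$ to be its stationary mean and sum over $k$. □

*1) Upper bounds:* For constant noise, $\Phi(\tilde f)=0$. For shape $\theta<\infty$, consider the probability density proportional to $e^{-n\theta\mathsf F}$ on $\mathbb R^{2n}/\mathbb R(\mathbf 1,-\mathbf 1)$. In the chart $g_1=0$, given $g$, the $u_i$ are independent gamma variables with shape $\theta$ and rate $\theta(Kv)_i$. This is the row update. The chart $f_1=0$ gives the column update, so the density is stationary. Convexity and integration by parts in dimension $2n-1$ yield

$$\mathbb E\Phi(\tilde f)\le\mathbb E[\mathsf F-\mathsf F^*]\le\mathbb E\big[\nabla\mathsf F\cdot(f-f^*,g-g^*)\big]=\frac{2n-1}{n\theta}.$$

This proves (i).

For general noise, write $f_k=f^\circ+\xi_k$ with $f^\circ=\mathsf T_1g_{k-1}$. By independence and (3),

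$$\mathbb E\Phi(f_k)\le\mathbb E\,\mathsf F(f^\circ+\xi_k,\mathsf T_2f^\circ)-\mathsf F^*=\mathbb E\Phi(f^\circ)-\mathbb E\xi\le2\kappa+\mathbb E|\xi|.$$

This is the upper bound in (ii).

*2) Joining matrices with different drifts:* Let $A,A'$ be positive doubly stochastic matrices of sizes at most $n_0$, with entries at least $\alpha$. Suppose that $\gamma:=\mathsf d(A)-\mathsf d(A')>0$.

Form the block diagonal matrix with $L$ copies of each. Border it with an all-ones row $\star$ and an all-ones column $\diamond$, and call the resulting $n\times n$ matrix $K$. For $e^{-\kappa}\le\min\{\alpha,n^{-2}\}$, let $K^\kappa$ be $K$ with its zeros replaced by $e^{-\kappa}$.

Let $(f_k,g_k)$ be the run on $K$ from $f_0=0$. With $U',V'$ independent copies of $U,V$, set

$$\Omega_T=\max_{k\le T}\max\{\operatorname{osc}f_k,\operatorname{osc}g_k\},$$

$$\chi(y)=\mathbb E\log(1+yU/U')+\mathbb E\log(1+yV/V').$$

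By admissibility and dominated convergence, $\chi(y)\to0$ as $y\downarrow0$.

**Lemma 2** (Bordered matrices)**.**

*(a) For both $K$ and $K^\kappa$, and every $f$,*

$$n\Phi(f)\ge\operatorname{osc}f-2\log n-2-n_0\log(1/\alpha).$$

*(b) For every $T$,*

$$\mathbb E\operatorname{osc}f_T\ge T\big[\gamma-2\chi(1/(\alpha L))\big]-C,$$

*where $C$ depends only on $\alpha$ and the $O(1)$ terms in Lemma 1 for $A,A'$.*

*(c) If $2Tn\le e^{\kappa/2}$, the stationary iterate $\tilde f$ of $K^\kappa$ satisfies*

$$2\,\mathbb E\operatorname{osc}\tilde f\ge\mathbb E\operatorname{osc}f_T-2-\mathbb E[\Omega_T;\Omega_T>\kappa/2].$$

*Proof.* (a) We have $n\Phi=\Psi-\inf\Psi$, where $\Psi(f)=\sum_j\log(K^\top e^f)_j-\sum_if_i$. The pair $(\star,\diamond)$ contributes at least $\max f-f_\star$ to $\Psi$. Each block contributes at least zero, by Jensen's inequality.

Suppose a block contains a row where $f$ is minimal, and match its columns with its rows. For the column matched with that row, bound the logarithm below by $f_\star$. For the others, use $f_i+\log\alpha$. The block then contributes at least $f_\star-\min f-n_0\log(1/\alpha)$. In all cases $\Psi(f)\ge\operatorname{osc}f-n_0\log(1/\alpha)$. Testing with $f_\star=-\log n$ and all other coordinates zero gives $\inf\Psi\le2+2\log n$. The same estimates hold for $K^\kappa$.

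(b) Let $u^\ell,v^\ell$ be the restrictions to block $\ell$. On that block, the update of $g$ differs from that of the isolated block by at most $\log(1+u_\star/(\alpha|u^\ell|))$ in sup norm. At the first update, this is at most $\log(1+1/\alpha)$. Later, $u$ comes from a row update of some $v$. For a fixed row $i$ of the block,

$$\frac{u_\star}{|u^\ell|}\le\frac{U_\star}{U_i}\,y_\ell,\qquad y_\ell=\frac{|v^\ell|+v_\diamond}{|v|}.$$

Column $\diamond$ dominates every other column, so $v_\diamond/|v|\le V_\diamond/\sum_jV_j$, which has mean $1/n$. The average of $\mathbb Ey_\ell$ over the $2L$ blocks is therefore at most $1/L$. Also, $y_\ell$ is independent of $(U_\star,U_i)$. The row update is symmetric.

By concavity, the expected error of a full step, averaged over blocks, is at most $\chi(1/(\alpha L))$, apart from the first update. By nonexpansiveness, the distance to the isolated runs with the same noise is at most the sum of the errors. Now take one coordinate from each block, subtract the average over copies of $A'$ from the average over copies of $A$, and apply Lemma 1.

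(c) Let $f_k^\kappa$ be the run on $K^\kappa$ from $0$ with the same noise. At a vector of oscillation at most $\kappa/2$, the updates for $K$ and $K^\kappa$ differ by at most $ne^{-\kappa/2}$. Hence $\|f_T^\kappa-f_T\|_\infty\le1$ on $\{\Omega_T\le\kappa/2\}$. Coupling with a stationary run gives $\operatorname{osc}f_T^\kappa\le\operatorname{osc}\tilde f_T+\operatorname{osc}\tilde f_0$. Take expectations. □

Suppose now that $\mathsf d$ is not constant on positive square matrices. By diagonal scaling we may choose $A,A'$ as above. Fix $L$ with $2\chi(1/(\alpha L))\le\gamma/2$. Part (a) shows that $\mathsf F$ attains its minimum for $K$. Parts (a) and (b) give the linear divergence in Theorem 1(ii).

Nonexpansiveness about the minimizer gives

$$\Omega_T\le O(1)+\sum_{k=0}^{T}(\operatorname{osc}\zeta_k+\operatorname{osc}\xi_{k+1}).$$

Divided by $T$, the right side converges in $L^1$ to a finite constant. So for $T=\lfloor\delta\kappa\rfloor$ with $\delta>0$ small, $\mathbb E[\Omega_T;\Omega_T>\kappa/2]=o(\kappa)$. Lemma 2 and (5) then give $\mathsf E(K^\kappa)\ge c_0\kappa$ for large $\kappa$.

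Comparing with (i), we see that **log-gamma noise has constant drift**. The converse completes the proof of Theorem 1.

**Lemma 3** (Constant drift forces gamma)**.** *If the noise is admissible and all positive square matrices have the same drift, then the noise is log-gamma.*

### *B. Proof of Lemma 3*

*1) The two noises have the same law:* Let $\Lambda_U,\Lambda_V$ be the Laplace transforms of $U,V$. Each is a decreasing bijection from $(0,\infty)$ to $(0,1)$. Frullani's formula and Fubini's theorem give

$$\begin{aligned}\mathsf d(J_N)&=\mathbb E\log\sum_{i\le N}U_i-\mathbb E\log\sum_{j\le N}V_j\\&=\int_0^\infty\big(\Lambda_V(t)^N-\Lambda_U(t)^N\big)\frac{dt}t=\int_0^1Nr^{N-1}\log\frac{\Lambda_V^{-1}(r)}{\Lambda_U^{-1}(r)}\,dr.\end{aligned}$$

The last logarithm has $L^1$ norm at most $\mathbb E|\xi-\zeta|$. After subtracting the common drift $d$, it is orthogonal to all polynomials and hence vanishes. Thus $U$ has the law of $e^dV$. Both means are $1$, so $d=0$ and the laws agree.

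*2) A continued fraction identity:* Fix integers $a,b\ge1$ and $t>0$. Take $K=J_N+Nt\,\mathbf 1_I\mathbf 1_{I'}^\top$, where $I$ has $a$ elements and $I'$ has $b$. In the stationary chain, set

$$X=\frac{Nt}{|u|}\sum_{i\in I}u_i,\qquad Y=\frac{Nt}{|v|}\sum_{j\in I'}v_j.$$

Let $S$ and $R$ be the sums of the fresh $U_i$ inside and outside $I$. A row update gives

$$|u_{\rm new}|\,|v|=R+\frac S{1+Y},\qquad X_{\rm new}=\frac{NtS}{(1+Y)R+S}.$$

Column updates are symmetric, with sums $S',R'$. The stationary mean increment of $\log|u|$ is $\mathsf d(K)=0$, and $R+S$ has the law of $R'+S'$. Therefore

$$\mathbb E\,N\log\frac{R+S}{R+S/(1+Y)}=\mathbb E\,N\log\frac{R'+S'}{R'+S'/(1+X)}.\tag{6}$$

Let $N\to\infty$. Since $R/N,R'/N\to1$ in probability, $X$ and $Y$ are tight. Their limit laws along a subsequence satisfy

$$X\overset d=\frac{tS_a}{1+Y},\qquad Y\overset d=\frac{tS_b}{1+X},\tag{7}$$

where $S_j$ always denotes a fresh sum of $j$ independent copies of $U$.

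The variable on the left of (6) is nonnegative and at most $2S$ on $\{R\ge N/2\}$. For a fixed summand $U_0$ of $R$, the complement contributes at most

$$N\,\mathbb P(R-U_0<N/2)\,\mathbb E\log(1+S/U_0).$$

This tends to zero by Chernoff's lower-tail bound. The same holds on the right, so we may pass to the limit:

$$a\,\mathbb E\frac Y{1+Y}=b\,\mathbb E\frac X{1+X}.\tag{8}$$

Define $Q_0=1$ and $Q_h(w_1,\dots,w_h)=1/(1+w_1Q_{h-1}(w_2,\dots,w_h))$. Fix $h\ge5$ and write $Q=Q_h$. The map $x\mapsto1/(1+wx)$ is $w$-Lipschitz on $[0,\infty)$, and $\mathbb EX,\mathbb EY=O(t)$. Iterating (7) in (8) thus gives, as $t\downarrow0$,

$$a\,\mathbb EQ(tS_b,tS_a,\dots)-b\,\mathbb EQ(tS_a,tS_b,\dots)=a-b+O(t^{h+1}).\tag{9}$$

*3) Extracting one coefficient:* We first bound the derivatives of $Q$. We have $Q=D'/D$, where $D$ is the sum of $\prod_{p\in E}w_p$ over sets $E\subseteq\{1,\dots,h\}$ with no two consecutive elements, and $D'=D|_{w_1=0}$. This family is closed under taking subsets. So for every multi-index $\beta$, both $\partial^\beta D$ and $\partial^\beta D'$ lie between $0$ and $D\prod_p(1+w_p)^{-\beta_p}$. The quotient rule gives

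$$|\partial^\beta Q(w)|\le C_\beta\prod_p(1+w_p)^{-\beta_p},\qquad w\ge0.\tag{10}$$

Let $Z,Z_1,Z_2,\dots$ be i.i.d. with density $\mathbb P(U>z)$ on $(0,\infty)$. For smooth $q$ with bounded derivatives, $\mathbb Eq(tU)=q(0)+t\,\mathbb Eq'(tZ)$. Apply this to each summand of each $S_j$. With $m=(b,a,b,\dots)$, we get

$$\mathbb EQ(tS_b,tS_a,\dots)=\sum_\beta t^{|\beta|}\prod_p\binom{m_p}{\beta_p}\,\mathbb EQ^\beta(tZ_1,\dots,tZ_{|\beta|}).$$

Here $Q^\beta(z)$ is defined by splitting the $z_i$ into consecutive groups of sizes $\beta_1,\dots,\beta_h$ and evaluating $\partial^\beta Q$ at the group sums.

Terms with $|\beta|>h$ are $O(t^{h+1})$. Without them, the left side of (9) is a polynomial in $(a,b)$ of degree at most $h+1$. By interpolation on $\{1,\dots,h+2\}^2$, its coefficient of $a^3b^2$ is $O(t^{h+1})$.

Let $\mathcal D$ extract the coefficient of $a^2b^2$ minus that of $ab^3$, and put

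$$H_r=\sum_{|\beta|=r}\mathcal D\Big[\prod_p\binom{m_p}{\beta_p}\Big]Q^\beta.$$

These functions do not depend on the noise, and they vanish for $r<4$. We have shown that

$$\sum_{r=4}^ht^{r-4}\,\mathbb EH_r(tZ_1,\dots,tZ_r)=O(t^{h-3}).\tag{11}$$

By (10), $H_r$ and each of its derivatives are $O(\prod_i(1+z_i)^{-1})$. Note that (11) also holds for every log-gamma noise, including $U\equiv1$, since these have constant drift.

The key computation is

$$\sum_{i=1}^4H_4(ze_i)=-3\,\omega(z),\qquad\omega(z):=\frac{z^2}{(1+z)^4}.\tag{12}$$

For $r=4$, only the leading term $m^\beta/\beta!$ of the product of binomials contributes. Taylor's formula then identifies the left side of (12) with

$$\frac d{dz}\sum_p\mathcal D[m_pq_p],\qquad q_p(a,b):=Q(m+ze_p).$$

We need $q_p$ only through total degree three in $(a,b)$. To that order, $q_p$ is independent of $z$ for $p\ge5$, and

$$q_1=\frac{1+x}{1+z+b+x}\ \text{ with }\ x=a-ab+a^2b+ab^2,\qquad q_{p+1}(a,b)=\frac1{1+b\,q_p(b,a)}.$$

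With $\tau=1/(1+z)$, these relations give

$$\begin{aligned}q_1={}&\tau(1+a-ab+a^2b+ab^2)-\tau^2(a+b+a^2-a^2b)\\&+\tau^3\big((a+b)^2+a^3-ab^2\big)-\tau^4(a+b)^3,\\q_2={}&1-\tau b+\tau^2ab+(2\tau^2-\tau)b^2-\tau^3a^2b\\&+(\tau-4\tau^3)ab^2+(3\tau^2-4\tau^3)b^3,\\q_3={}&1-b+\tau ab+b^2+(\tau-2\tau^2)a^2b-(2\tau+\tau^2)ab^2-b^3,\\q_4={}&1-b+ab+b^2-a^2b-(2+\tau)ab^2-b^3.\end{aligned}$$

The four values of $\mathcal D[m_pq_p]$ sum to

$$(\tau^2+\tau^3)+(\tau-3\tau^2)+(3\tau-\tau^2)+(-1-\tau)=(\tau-1)^3=-\frac{z^3}{(1+z)^3}.$$

Differentiation proves (12). In particular, $H_4(0)=0$ and $\sum_i\partial_iH_4(0)=0$.

We will also use a telescoping identity. If $G(0)=0$ and $\Delta_i$ is the forward difference with step $z_ie_i$, then

$$G(z)-\sum_iG(z_ie_i)=\sum_{i<j}\Delta_i\Delta_jG(z_1,\dots,z_{i-1},0,\dots,0).\tag{13}$$

*4) The variable $Z$ has finite mean:* Take $h=5$. Applying (11) to $U\equiv1$ shows that $H_5(0)=0$. Define

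$$\rho(t)=\mathbb E\frac{\min\{tZ,1\}}{1+tZ},$$

so that $\rho(t)\to0$ and $t=O(\rho(t))$. The functions $G_r=H_r\prod_i(1+z_i)$, $r=4,5$, vanish at $0$ and are bounded with bounded derivatives. Hence $G_5=O(\sum_i\min\{z_i,1\})$, and $\mathbb EH_5=O(\rho)$ in (11).

For $G_4$, each term on the right of (13) is $O(\min\{z_i,1\}\min\{z_j,1\})$. By independence and (12),

$$\mathbb EH_4(tZ_1,\dots,tZ_4)=-3\Big(\mathbb E\frac1{1+tZ}\Big)^3\mathbb E\omega(tZ)+O(\rho(t)^2).$$

So (11) gives $\mathbb E\omega(tZ)=O(\rho(t)^2)$. With $p_j=\mathbb P(2^j\le Z<2^{j+1})$, it follows that for large $j$,

$$p_j\le C\rho(2^{-j})^2,\qquad\rho(2^{-j})\le2\sum_{i\in\mathbb Z}2^{-|i-j|}p_i.\tag{14}$$

For any $\delta>0$, there is thus $j_0$ such that $p_j\le\delta\sum_i2^{-|i-j|}p_i$ for $j\ge j_0$. Choose $\delta$ with $\delta\sum_{l\in\mathbb Z}2^{-|l|/4}=1/2$. The finite sums $\Sigma_J=\sum_j2^{\frac34\min\{j,J\}}p_j$ then satisfy $\Sigma_J\le2^{3j_0/4}+\Sigma_J/2$. Letting $J\to\infty$ gives $\mathbb EZ^{3/4}<\infty$, so $\rho(t)=O(t^{3/4})$. Now (14) gives $p_j=O(2^{-3j/2})$, and $\mathbb EZ<\infty$.

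*5) The mean of $Z$ determines its other moments:* Write $\mu_k=\mathbb EZ^k$. Suppose that $\mu_k<\infty$ for some $k\ge1$, and take $h=k+5$. Call a function of $t$ *determined* if it equals a polynomial plus $o(t^{k+1})$, with coefficients that are universal functions of $\mu_1,\dots,\mu_k$.

The terms with $r\ge5$ in (11) are determined, by Taylor expansion of $H_r$ to order $k$ and dominated convergence. For $G=H_4$, each term on the right of (13) has the form $z_iz_jH_{ij}(z)$, where $H_{ij}$ and its derivatives are bounded. Expanding $H_{ij}$ to order $k-1$ involves no power of any one variable above $k$. So the expectations of these terms are determined too. By (11) and (12), $\mathbb E\omega(tZ)$ is determined.

Let $\omega_k$ be $\omega$ minus its Taylor polynomial of degree $k$ at $0$. Then $\mathbb E\omega_k(tZ)$ is determined, and it is $o(t^k)$ by dominated convergence. Thus $t^{-k-1}\mathbb E\omega_k(tZ)$ has a finite limit depending only on $\mu_1,\dots,\mu_k$. Lagrange's remainder formula for $(1+z)^{-4}$ gives

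$$0\le(-1)^{k-1}\omega_k(z)\le\binom{k+2}3z^{k+1},$$

and the upper bound is asymptotically exact as $z\downarrow0$. Fatou's lemma shows that $\mu_{k+1}<\infty$. Dominated convergence identifies the limit as $(-1)^{k-1}\binom{k+2}3\mu_{k+1}$.

By induction, every $\mu_k$ is finite and is a universal function of $\mu_1$. Since $\mu_k=\mathbb EU^{k+1}/(k+1)$, the variance of $U$ determines all its moments. The mean-one gamma law with that variance, or the constant $1$ if the variance is zero, also satisfies (11). It therefore has the same moments as $U$. These laws are determined by their moments, which proves the lemma. □

### *C. Proof of Theorem 2*

Centering changes the potentials only along $(\mathbf 1,-\mathbf 1)$, and the noise added to the first potential is never fed back. The algorithm is therefore (4) with $\xi=0$, $\zeta\sim N(0,s^2)$ and $f_0$ in the range of $\mathsf T_1$, followed by output noise on $f_k$. Averaging over the two noise vectors in the output gives

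$$\mathcal G_{k+1}=\eta\big(\mathbb E\Phi(f_k)+e^{s^2}-1\big).\tag{15}$$

All implicit constants below are absolute.

*1) Proof of (i):* Condition on $f=f_k$, shifted so that $x=f-f^*$ has mean zero. Put

$$z=\zeta_k-\log\langle e^{\zeta_k}\rangle,\qquad g=\mathsf T_2f+z,\qquad r=f-\mathsf T_1g,\qquad x'=x-r.$$

Then $x'$ equals $f_{k+1}-f^*$ up to a constant. The matrix $(K_{ij}e^{f_i+g_j})$ has row sums $e^r$ and column sums $e^z$, so $\langle e^r\rangle=\langle e^z\rangle=1$. Jensen's inequality gives $\mathbb E\langle\lambda(z)\rangle=\mathbb E\log\langle e^{\zeta_k}\rangle\le s^2/2$. Applying (2) in each variable,

$$\mathbb E\langle\lambda(r)\rangle\le\mathbb E\Phi(f_k)-\mathbb E\Phi(f_{k+1})+s^2/2.\tag{16}$$

By convexity,

$$\Phi(f)\le\mathsf F(f,g)-\mathsf F^*\le\langle(e^r-1)x\rangle+\langle(e^z-1)(g-g^*)\rangle.$$

Exchangeability gives $\mathbb Ee^{z_j}=1$. The conditional mean of the last term is therefore $\mathbb E[e^{z_1}\zeta_{k,1}]$, which is at most $s^2$ by Gaussian integration by parts.

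For the first term, use the scalar inequality $r^2/2\le(1+\max\{-r,0\})\lambda(r)$. For negative $r$, it reduces to $(1+y)e^{-y}\ge1-y^2/2$ with $y=-r$. Entrywise,

$$(e^r-1)x=\frac{x^2-x'^2}2+\frac{r^2}2+x\lambda(r)\le\frac{x^2-x'^2}2+\big(1+\max\{x,x'\}\big)\lambda(r).$$

Let $W_k=\operatorname{osc}x+\operatorname{osc}x'\le4\kappa$. Since $\langle x\rangle=0$ and some $r_i\ge0$, all entries of $x$ and $x'$ are at most $W_k$. Let $\mathsf v_k$ be the variance of the coordinates of $f_k-f^*$. We obtain

$$\mathbb E\Phi(f_k)\le\tfrac12\mathbb E[\mathsf v_k-\mathsf v_{k+1}]+\mathbb E\big[(1+W_k)\langle\lambda(r)\rangle\big]+s^2.\tag{17}$$

Insert $W_k\le4\kappa$ and (16), and sum over $k<T$. As $\mathsf v_0\le\kappa^2$ and $\Phi(f_0)\le2\kappa$,

$$\frac1T\sum_{k<T}\mathbb E\Phi(f_k)\le\frac{9\kappa(1+\kappa)}T+\Big(2\kappa+\frac32\Big)s^2.$$

With (15) and $e^{s^2}-1\le2s^2$, this proves the first bound, and letting $T\to\infty$ bounds $\mathcal G_\infty$. Coupling with a stationary run and using (3) gives $|\mathcal G_k-\mathcal G_\infty|\le2B\tanh^{2k-2}(\kappa/2)$. This proves the second bound.

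*2) Proof of (ii):* Apply Lemma 2 with $A=J_1$, $A'=\frac12J_2$ and $\alpha=\frac12$. For these blocks $\mathbb Ef_{k,i}=k\,\mathsf d$ exactly. With $\zeta'$ an independent copy of $\zeta$,

$$\gamma=\mathbb E\log\cosh\frac{\zeta-\zeta'}2\asymp s^2,\qquad\chi(y)\le(1+e^{s^2})y\le4y.$$

Take $L=\lceil32/\gamma\rceil$. Then $n=3L+1=O(s^{-2})$ and $\mathbb E\operatorname{osc}f_T\ge\gamma T/2-O(1)$.

It remains to control $\Omega_T$. By Lemma 2(a), the minimizer for $K$ has $e^{\operatorname{osc}f^*}=O(n^2)$, and hence $e^{\operatorname{osc}g^*}=O(n^3)$. Normalize it so that $2\|f^*\|_\infty=\operatorname{osc}f^*$. The matrix $P=(K_{ij}e^{f_i^*+g_j^*})$ is doubly stochastic, and $\mathsf T_2f-g^*=-\log(P^\top e^{f-f^*})$. Convexity of $y^2+y^{-2}$ gives

$$\big\langle\cosh2(\mathsf T_2f-g^*)\big\rangle\le\big\langle\cosh2(f-f^*)\big\rangle,$$

and likewise for $\mathsf T_1$. Adding the Gaussian noise multiplies the expectation of this quantity by $e^{2s^2}$. Since $e^{\operatorname{osc}x}\le2n\langle\cosh2x\rangle$, we get $\mathbb Ee^{\Omega_T}=O(n^6Te^{2s^2T})$ for $T\ge1$.

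Choose $T=\lfloor\kappa/(16s^2)\rfloor$. If $\kappa\ge C_1\log(2/s)$ with $C_1$ large, the conditions on $\kappa$ in Lemma 2 hold, and

$$\mathbb E[\Omega_T;\Omega_T>\kappa/2]\le e^{-\kappa/4}\,\mathbb Ee^{\Omega_T}=O(n^6Te^{-\kappa/8})\le1.$$

For $K^\kappa$, Lemma 2 now gives $n\,\mathbb E\Phi(\tilde f)\ge\gamma T/4-2\log n-O(1)\gtrsim\kappa$. By (15), $\mathcal G_\infty\gtrsim\eta\kappa s^2=BM/\eta^2$.

*3) Proof of (iii):* The lower bound follows from (15). For the upper bound, work in the stationary chain. We have $\langle\lambda(r)\rangle=\langle x'\rangle\le W_k$. Splitting on $\{W_k\le1\}$ in (17) and using (16) gives

$$\mathbb E\Phi(\tilde f)\le2s^2+\mathbb EW_k^4.$$

Write $f_{k+1}=\mathsf T_1\mathsf T_2f_k-\log(P_ke^{\zeta_k})$, where $P_k$ is a stochastic matrix with entries at most $e^{2\kappa}/n$ by (3). The logarithm lies between $P_k\zeta_k$ and $P_k(e^{\zeta_k}-1)$. Its sup norm is thus at most $e^{2\kappa}\langle e^{|\zeta_k|}-1\rangle$, with entrywise absolute values, and this has $L^4$ norm $O(se^{2\kappa})$.

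Since $1-\tanh^2(\kappa/2)\ge e^{-\kappa}$, stationarity and (3) give $\|W_k\|_{L^4}=O(se^{3\kappa})$. When $s\le e^{-6\kappa}$, this yields $\mathbb EW_k^4=O(s^2)$, and (15) completes the proof. □
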